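# EXACT DEPENDENCE EXPONENTS OF MARKOV BLANKETS IN THE PRESENCE OF CYCLES AND LATENT VARIABLES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Local causal discovery often begins by finding the Markov blanket of a target with conditional independence tests. Under feedback, however, the blanket can contain whole cycles, and σ-separation does not say how strongly the target depends on their members. We determine this strength for nonlinear additive noise models with cycles, latent variables and a small coupling $\varepsilon$. We first assign each blanket member an integer *depth* $\lambda$, computable by a shortest-path search. We then prove that its conditional log odds ratio with the target is at most $(C\varepsilon)^\lambda$, where $C$ does not depend on the number of variables. On every graph, this exponent is exact for generic mechanisms. For noise such as the logistic, it follows that testing a member takes $\Theta(\varepsilon^{-2\lambda})$ samples, and that a bounded part of the blanket approximates the whole. Depths can also certify feedback, which a σ-PAG cannot do.

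## 1 INTRODUCTION

Many causal questions concern a single variable. Local methods answer them by restricting attention to its Markov blanket (MB) and to the blankets of nearby variables (Wang et al., 2014; Xie et al., 2024). Anonymous (2026) recently extended this approach to systems with both feedback and latent variables. Their LoCL algorithm finds each blanket by total conditioning: $Y$ belongs to $\mathrm{MB}(T)$ when $T$ and $Y$ are dependent given all other observed variables.

Feedback, however, makes these blankets large. On a directed cycle, every variable has one parent and one child, yet its blanket contains all the other variables. The σ-MAG and σ-PAG, which summarize the independences and their equivalence class, are complete graphs. They treat a direct cause and the most remote variable alike. This raises a question: *how strong is the dependence that puts a variable in the blanket, and can it be read from the graph?*

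We answer this question for weakly coupled systems. Our contributions are the following.

- We define the depth of a blanket member. We prove that dependence decays exponentially in depth, uniformly in the numbers of observed and latent variables (Theorem 1).
- We prove that depth is the exact exponent for generic mechanisms, for every graph, pair of variables and conditioning set (Theorem 2).
- We derive the sample cost of a total conditioning test and an approximate blanket of bounded size (Corollaries 1 and 2). We also give an inequality among depths whose failure certifies feedback (Theorem 3).

## 2 RELATED WORK

**Independence in cyclic models.** Spirtes (1995) proved that d-separation is valid in linear feedback models. He also showed that the Jacobian determinant creates further dependences in nonlinear ones, and our loop steps build on this observation. The σ-Markov property is due to Forré & Mooij (2017); see also Bongers et al. (2021). It underlies global discovery (Mooij & Claassen, 2020) and the blanket results of Anonymous (2026), Xiang (2026) and Garcez Vicente et al. (2026). These results concern whether a dependence vanishes, rather than its size. Dadgostari & Nazemi (2026) describe leading-order partial covariances at small noise, which is a different limit from ours.

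**Decay of dependence.** Sondhi & Shojaie (2019) and Chen et al. (2021) exploit the weakness of long paths in linear acyclic models. Zhang & Gopalakrishnan (2025) bound conditional mutual information in noisy high-temperature Gibbs states in terms of graph distance. Here ordinary distance does not give the right exponent, which also depends on directed round trips and on the positions of the observed variables. Our uniform bound uses an inductive zero-freeness argument in the style of Dobrushin (1996). The idea of deriving decay from zero-freeness is also established; see Regts (2021). We are not aware of an earlier exact exponent for nonlinear causal models with cycles and latent variables.

## 3 BACKGROUND

Let $\mathcal D$ be a directed graph (DG) without self-loops over $\mathbf V=\mathbf O\,\dot\cup\,\mathbf L$, where $\mathbf O$ is observed and $\mathbf L$ is latent. Cycles are allowed and may pass through latent vertices. Let $\Delta\ge3$ bound all in-degrees and out-degrees. We write $\mathrm{Pa}$ and $\mathrm{Ch}$ for parents and children, and $\mathrm{dist}(A,B)$ for directed distance. Every vertex counts as its own ancestor. SCC stands for strongly connected component.

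**Definition 1 (σ-separation; Forré & Mooij, 2017).** A path is *σ-open* given $\mathbf Z$ if every collider is an ancestor of $\mathbf Z$, and every non-collider in $\mathbf Z$ points along the path only to vertices in its own SCC. Two vertices outside $\mathbf Z$ are *σ-separated* by $\mathbf Z$ if no such path joins them.

The blanket $\mathrm{MB}(X)$ consists of those $Y\in\mathbf O\setminus\{X\}$ that are not σ-separated from $X$ by $\mathbf O\setminus\{X,Y\}$. This is the set characterized in Lemma 2 of Anonymous (2026).

**Definition 2 (Weakly coupled model).** Let $\mathcal F$ be the space of tuples $f=(f_V)$, where $f_V$ is a smooth function of $\mathrm{Pa}(V)$ that is bounded together with each of its derivatives. Let $\|f\|$ be the largest sup norm of the $f_V$ and their first partial derivatives. For $\|f\|\le1$ and $0<\varepsilon<1/\Delta$, the model is

$$V=\varepsilon f_V(\mathrm{Pa}(V))+E_V,\qquad V\in\mathbf V.$$

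The noises are independent with a positive density $\varphi$. We assume that $\varphi$ extends holomorphically to a neighborhood of $\{|\mathrm{Im}\,t|\le1\}$ and that $\int K\varphi<\infty$, where

$$K(t)=\max\Big\{1,\ \sup_{s\in\mathbb C,\ 0<|s|\le1}\frac1{|s|}\Big|\frac{\varphi(t-s)}{\varphi(t)}-1\Big|\Big\}.$$

Standard Gaussian noise qualifies, with $K(t)\le e^{|t|+1/2}$. For logistic noise, $K$ is bounded. Every subsystem of the equations is a contraction, so the model is a simple structural causal model. In such models, σ-separation implies conditional independence (Bongers et al., 2021, Theorem 6.3).

**Definition 3 (Conditional log odds ratio).** Partition $\mathbf O$ into $\{X\}$, $\mathbf Y$ and $\mathbf Z$, and let $p$ be the observed density. Define

$$\Lambda_{X,\mathbf Y}=\log\frac{p(x,y,z)\,p(x',y',z)}{p(x,y',z)\,p(x',y,z)}.$$

This function of $(x,x',y,y',z)$ vanishes identically if and only if $X\perp\!\!\!\perp\mathbf Y\mid\mathbf Z$.

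**Problem Formulation:** Given $\mathcal D$, $\mathbf O$ and distinct $X,Y\in\mathbf O$, determine the order of $\Lambda_{X,Y}$ in $\varepsilon$. Taking $\mathbf O=\{X,Y\}\cup\mathbf Z$ covers an arbitrary conditioning set $\mathbf Z$.

## 4 THEORETICAL FOUNDATIONS

Dependence can travel along an edge, through a collider, or around a feedback loop. We assign a cost to each.

**Definition 4 (Route and depth).** A *step* between vertices $U$ and $U'$ is one of the following.

1. An *edge step* is an edge $U\to U'$ or $U\leftarrow U'$. Its cost is $1$.
2. A *collider step* is a common child $C_1$ of $U$ and $U'$, together with a directed path $C_1\to\dots\to C_j$, $j\ge1$, whose only observed vertex is $C_j$. Its cost is $j$.
3. A *loop step* is a closed directed walk that visits a child of $U$, a child of $U'$ and an observed vertex. Its cost is its length.

A *route* from $X$ to $Y$ is a sequence $X=U_0,U_1,\dots,U_k=Y$ with a step between each consecutive pair. The *junctions* $U_1,\dots,U_{k-1}$ must be latent and may repeat. Two consecutive edge steps may not both point into their common junction.

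The *depth* $\lambda(X,Y)$ is the least total cost of a route, or $\infty$ if there is none. For a set, $\lambda(X,\mathbf Y)=\min_{Y\in\mathbf Y}\lambda(X,Y)$.

Depth depends on $\mathbf O$, and it grades the blanket.

**Lemma 1.** *$Y\in\mathrm{MB}(X)$ if and only if $\lambda(X,Y)<\infty$.*

Without latent variables, a route has a single step. Parents, children and co-parents of $X$ then have depth one. For every other $Y$, depth is a round-trip distance:

$$\lambda(X,Y)=\min_{A\in\mathrm{Ch}(X),\,B\in\mathrm{Ch}(Y)}\big(\mathrm{dist}(A,B)+\mathrm{dist}(B,A)\big).$$

### 4.1 Depth and Dependence Strength

We first show that depth bounds dependence.

**Theorem 1 (Uniform decay).** *Let $\kappa\ge\int K\varphi$, and suppose that $K\le\kappa$ at every coordinate of $(x,x',y,y',z)$. Put $\varepsilon_0=1/\big(48\kappa\Delta(\Delta+1)^2\big)$. For $\|f\|\le1$ and $0<\varepsilon<\varepsilon_0$,*

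$$|\Lambda_{X,\mathbf Y}|\le(\varepsilon/\varepsilon_0)^{\lambda(X,\mathbf Y)}.$$

For logistic noise, one value of $\kappa$ serves at all points. For Gaussian noise, one value serves on each box $[-R,R]^{\mathbf O}$. The next result shows that the exponent cannot be increased on any graph.

**Theorem 2 (Exact exponent).** *For every DG and every noise density as in Definition 2, there is a subset of $\mathcal F$, open and dense in $\|\cdot\|$, whose members have the following property. For every $\mathbf O\subseteq\mathbf V$ and distinct $X,Y\in\mathbf O$ of finite depth, there is a point at which*

$$\Lambda_{X,Y}=c\,\varepsilon^{\lambda(X,Y)}+O\big(\varepsilon^{\lambda(X,Y)+1}\big),\qquad c\ne0.$$

We call such mechanisms *generic*.

**Example 1.** Let $A$ and $B$ be distinct vertices of a directed cycle of length $m$. Add two outside vertices with $T\to A$ and $Y\to B$, and observe everything. For every $m$, the σ-MAG contains $T\to A\leftarrow Y$, so $Y$ appears as an ordinary co-parent. Its conditional dependence with $T$ is generically of order $\varepsilon^m$. A true co-parent gives order $\varepsilon$.

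**Example 2.** Take a path $C_1\to\dots\to C_m$ and add $C_m\to A\to C_1$, $C_m\to B\to C_1$, $T\to A$ and $Y\to B$. With everything observed, $\lambda(T,Y)=2m+2$, because the round trip uses the path twice. Depth can therefore be almost twice the number of variables. If $C_m$ alone is hidden, two collider steps reduce the depth to $2$.

**Remark 1.** By Lemma 1 and Theorem 2, generic models are σ-faithful for all small $\varepsilon>0$. The qualitative completeness statement conjectured by Spirtes (1995) is thus a by-product of the exponent formula.

### 4.2 Limitations of Total Conditioning

In this subsection, $K$ is bounded, $\kappa=\sup K$, $\|f\|\le1$ and $\varepsilon<\varepsilon_0$.

**Corollary 1 (Sample cost).** *Let $Y\in\mathrm{MB}(X)$ have depth $\lambda$, and let $q=p(x\mid z)\,p(y,z)$ be the conditionally independent version of $p$. For any test based on $n$ independent samples, the rejection probabilities under $p$ and $q$ differ by at most $\sqrt n\,(\varepsilon/\varepsilon_0)^\lambda$. For a fixed graph and generic $f$, distinguishing $p$ from $q$ with both error probabilities at most $1/4$ takes $\Theta(\varepsilon^{-2\lambda})$ samples as $\varepsilon\to0$.*

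On a fully observed directed cycle with $d\ge4$ vertices, non-adjacent vertices have depth $d$. Total conditioning then needs exponentially many samples in $d$ to find the blanket. However, deep members also carry little information about the target, even when taken together.

**Corollary 2 (Truncated blanket).** *The set $\mathbf B_k=\{Y:\lambda(T,Y)\le k\}$ has at most $(2\Delta)^{2k}$ members, and at every point*

$$\big|\log p(t\mid x_{\mathbf O\setminus\{T\}})-\log p(t\mid x_{\mathbf B_k})\big|\le(\varepsilon/\varepsilon_0)^{k+1}.$$

### 4.3 Certifying Feedback

The σ-separations of any DG are also those of an acyclic graph (Forré & Mooij, 2017; Anonymous, 2026, Lemma 16). The same is not true of depths.

**Theorem 3.** *If $\mathcal D$ is acyclic and $|\mathbf O|\ge3$, some $B\in\mathbf O$ satisfies*

$$\lambda(A,C)\le\lambda(A,B)+\lambda(B,C)-1\quad\text{for all distinct }A,C\in\mathbf O\setminus\{B\}.$$

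**Example 3.** Suppose that at least four variables induce exactly a directed cycle in $\mathcal D$. Take them as $\mathbf O$. Each $B\in\mathbf O$ has depth one from its predecessor $A$ and from its successor $C$. But $\lambda(A,C)\ge2$, since $A$ and $C$ are non-adjacent and have no common child in $\mathbf O$. Hence no acyclic graph, with any number of latent variables, has the same generic exponents.

## 5 ALGORITHM

Algorithm 1 computes all depths from a target in a given graph.

**Algorithm 1: Blanket Depths**

**Input:** DG $\mathcal D$, observed set $\mathbf O$, target $T$.
**Output:** $\lambda(T,Y)$ for all $Y\in\mathbf O\setminus\{T\}$.

1. Compute all directed distances.
2. Set $c(A,A)=1+\mathrm{dist}(A,\mathbf O)$. For $A\ne B$, let $c(A,B)$ be the least length of a closed walk through $A$, $B$ and some $Z\in\mathbf O$, trying both cyclic orders.
3. Give each pair $U,U'$ a non-edge step of cost $\min\{c(A,B):A\in\mathrm{Ch}(U),\,B\in\mathrm{Ch}(U')\}$. Add the edge steps.
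4. Run Dijkstra's algorithm from $T$, continuing only through latent vertices. Record in each state whether the last step was an edge into the current vertex. If it was, forbid leaving along another edge into that vertex.

This search implements Definition 4. Loop steps with $A=B$ can be omitted, because the collider step at $A$ costs no more.

**Complexity Analysis.** With $d=|\mathbf V|$, lines 1 and 2 take $O(d^3)$ time. Line 3 takes $O(d^2\Delta^2)$, and line 4 takes $O(d^2)$.

## 6 DISCUSSION AND CONCLUSION

In a weakly coupled system, a shortest route gives the exact generic order of every conditional dependence, and σ-separation is the case of infinite depth. Feedback can make a blanket arbitrarily large, while its statistically significant part stays local.

The results are theoretical and have several limits. The threshold $\varepsilon_0$ is not optimized, and we make no claim about strong coupling. The constant $c$ in Theorem 2 depends on the model. Corollary 1 concerns independence tests, so it does not rule out inferring a deep member from learned edges. Finally, depth is the exponent of a family of distributions, and estimating it from one data set would require a lower bound on the leading coefficients.

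## A BACKGROUND AND NOTATION

### A.1 Two Formulas for the Observed Density

Let $J=(\partial_Wf_V)_{V,W}$ be the Jacobian of $f$, and put

$$\rho(x_{\mathbf O})=\frac{p(x_{\mathbf O})}{\prod_{V\in\mathbf O}\varphi(x_V)},\qquad R_V(x)=\frac{\varphi(x_V-\varepsilon f_V(x))}{\varphi(x_V)}.$$

Replacing $p$ by $\rho$ does not change $\Lambda$. The map $x\mapsto x-\varepsilon f(x)$ is a diffeomorphism with positive Jacobian determinant. Hence

$$\rho=\mathbb E\Big[\det(I-\varepsilon J(x))\prod_{V\in\mathbf V}R_V(x)\Big],\tag{1}$$

where the latent coordinates of $x$ are drawn independently from $\varphi$.

For the second formula, let $\xi_{\mathbf O}=x_{\mathbf O}$, and let $\xi_{\mathbf L}$ solve $\xi_V=E_V+\varepsilon f_V(\xi)$ for $V\in\mathbf L$. Changing variables from the latent values to their noises divides the integrand by $\det(I-\varepsilon J_{\mathbf{LL}})$. Expanding both log determinants in traces gives

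$$\rho=\mathbb E\,e^{H},\qquad H=\sum_{V\in\mathbf O}\log R_V(\xi)-\sum_\omega\frac{\varepsilon^{|\omega|}}{|\omega|}\prod_{(W\to V)\in\omega}\partial_Wf_V(\xi).\tag{2}$$

Here $\omega$ ranges over closed directed walks that visit $\mathbf O$, each with a marked starting position. For fixed $x_{\mathbf O}$ and small real $\varepsilon$, each $\varepsilon$-derivative of $H$ is bounded uniformly in the noises. Taylor coefficients may therefore be computed under the expectation.

By rescaling, both formulas hold for every $f\in\mathcal F$ when $\varepsilon$ is small enough.

### A.2 Graphical Definitions

**Definition 5 (Unit and chain).** A *unit* is a root with a finite forest attached.

- The *root* is a single observed vertex, or a closed directed walk that visits $\mathbf O$. Each position on it is an *occurrence* of a vertex.
- Each forest node is an occurrence of a latent vertex $V$, and is attached to an occurrence of a child of $V$. Following attachments leads to the root.

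The *size* of a unit is its number of occurrences. Its *body* is the set of vertices that occur. Its *scope* is the body together with all parents of the body.

A *chain* from $X$ to $Y$ is a sequence $X=U_0,\dots,U_k=Y$ with latent interior, together with $k$ units, such that the scope of unit $i$ contains $U_{i-1}$ and $U_i$. Its size is the total size of its units.

Every vertex in a scope, except possibly a single-vertex root, is a parent of a body vertex.

**Definition 6 (Tidy route).** Each step of a route determines a subgraph, called its *piece*.

- For an edge step, the piece is the edge.
- For a collider step, it is the path together with the two edges into $C_1$.
- For a loop step, it is the walk together with one edge into it from each end that is not on it.

A route is *tidy* if the following hold.

1. The $U_i$ are distinct, and each lies only in the pieces of its incident steps. Pieces have no other common vertices.
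2. Each junction has no parent in at least one of its two pieces.
3. The ends of a collider step are not on its path.

## B PROOFS OF THE MAIN RESULTS

### B.1 Routes and Chains

**Lemma 2.** *The least size of a chain from $X$ to $Y$ is $\lambda(X,Y)$. If it is finite, some tidy route has this cost.*

*Proof.* **From routes to chains.** A collider step contributes its path as a unit, rooted at $C_j$. A loop step contributes its walk. An edge step contributes its head. If this head is $X$ or $Y$, it becomes a root. Otherwise it is a junction and, by Definition 4, a parent of a vertex contributed by the step on its other side. Attach it there. Each unit then collects consecutive steps, and its scope contains their ends. This gives a chain whose size equals the cost of the route.

**Minimal chains.** Take a chain of least size and, subject to that, with the fewest units. It has three properties.

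*(a) The $U_i$ are distinct, and $U_i$ lies only in the scopes of units $i$ and $i+1$.* Otherwise some units could be skipped.

*(b) Two occurrences of the same vertex $V$ must lie on the same closed root.* If they lie on two different closed roots, concatenate these at $V$, keep both forests, and skip the units in between. This gives fewer units without increasing the size.

Otherwise, name the occurrences $o$ and $o'$ so that $o$ is not on a closed root and $o'$ is not in the subtree of $o$. Delete $o$, and reattach to $o'$ the nodes that were attached to $o$. If both were in one unit, its scope is unchanged. If not, assume by symmetry that they were in units $i<j$, respectively.

- If $U_{i-1}$ now lies in the scope of unit $j$, skip units $i,\dots,j-1$. This case applies whenever $o$ was a root.
- Otherwise $V$ is latent, and the scope of what remains of unit $i$ contains both $U_{i-1}$ and $V$. Join this remainder directly to unit $j$ through $V$.

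In each case the size decreases, a contradiction.

*(c) No $U_i$ occurs as a forest node.* By (a) and symmetry, suppose that it occurs at a forest node $o$ of unit $i$. If $U_{i-1}$ is a vertex of the subtree of $o$, or a parent of one, attach that subtree to unit $i+1$ and discard the rest of unit $i$. Otherwise delete the subtree, which leaves both $U_{i-1}$ and $U_i$ in the scope. Again the size decreases.

**From minimal chains to routes.** Fix a unit. For each of its two ends that is not on the root, choose an occurrence of a child and follow the attachments to the root. By (b) and (c), this is a directed path with latent interior. There are three cases.

- The root is a single vertex and is one of the ends. Use edge steps along the path of the other end.
- Both ends have paths, and these first meet at a vertex $C_1$. Use edge steps up to the two predecessors of $C_1$, and a collider step at $C_1$. Its path continues along the attachments and, if necessary, within the root to an observed vertex.
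- Otherwise the root is closed. Use edge steps up to the last vertices before the root, and a loop step.

Each edge step at a latent end of a unit points away from that end. The steps from all units therefore form a route. Its cost is at most the size of the chain, since distinct occurrences pay for the steps.

Properties (a)–(c) give conditions 1 and 3 of Definition 6. For condition 2, a junction inside a unit has no parent in the next piece toward the root. A junction between units is off the root in at least one of them, and has no parent in its piece there. ∎

### B.2 Proof of Theorem 1

We show that $\Lambda$ vanishes to high order at $\varepsilon=0$, and then that it is bounded on a complex disk.

**Order of vanishing.** Expand $H$ in (2) in its explicit powers of $\varepsilon$. Each resulting term depends only on the coordinates of $\xi$ in the scope of a root. Its order is at least the size of that root.

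Next, Taylor-expand each term about $(x_{\mathbf O},E_{\mathbf L})$, repeatedly substituting $\xi_V-E_V=\varepsilon f_V(\xi)$ for latent $V$. A substitution contributes one factor of $\varepsilon$ and one new factor $f_V$, where $V$ is a parent of a vertex already present. Record it by attaching an occurrence of $V$. The coefficient of $\varepsilon^j$ in $H$ is thus a finite sum of terms that are bounded in the noises. Each depends only on the coordinates of $(x_{\mathbf O},E_{\mathbf L})$ in the scope of a unit of size at most $j$.

The coefficient of $\varepsilon^j$ in $\log\mathbb Ee^H$ is a linear combination of joint cumulants of such terms, with orders summing to $j$. A joint cumulant vanishes if its arguments split into two independent groups. So in a nonzero cumulant, the scopes are connected through shared latent vertices.

To contribute to $\Lambda_{X,\mathbf Y}$, the cumulant must also involve both $X$ and some $Y\in\mathbf Y$. Its units then contain a chain from $X$ to $Y$ of size at most $j$. By Lemma 2, all coefficients of order below $\lambda(X,\mathbf Y)$ vanish.

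**Expansion in minors.** Let $\varepsilon$ be complex with $|\varepsilon|<\varepsilon_0$. Put

$$m=(\Delta+1)^2,\qquad \eta=3\Delta\kappa|\varepsilon|\le\frac1{16m},\qquad M=\mathrm{diag}(R_V)(I-\varepsilon J)-I.$$

Row $V$ of $M$ is supported on the family $\{V\}\cup\mathrm{Pa}(V)$ and depends only on those coordinates. Its $\ell^1$ norm is at most

$$|R_V-1|+\Delta|\varepsilon||R_V|\le3\Delta|\varepsilon|K(x_V).$$

For sets of vertices, define $w(\mathbf S)=\mathbb E\det M_{\mathbf{SS}}$, with $w(\emptyset)=1$, and $\Xi(\mathbf A)=\sum_{\mathbf S\subseteq\mathbf A}w(\mathbf S)$. These are holomorphic in $\varepsilon$. Expanding $\det(I+M)$ in principal minors turns (1) into $\rho=\Xi(\mathbf V)$. A determinant is bounded by the product of its row norms, so $|w(\mathbf S)|\le\eta^{|\mathbf S|}$.

Call two vertices *linked* if their families intersect. Each vertex is linked to at most $m$ vertices, itself included. The weight $w$ factors over the linked components of $\mathbf S$, since $M_{\mathbf{SS}}$ is block diagonal and its blocks depend on disjoint coordinates.

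**Absence of zeros.** We claim that, for all $V\in\mathbf A\subseteq\mathbf V$,

$$\Xi(\mathbf A)\neq0,\qquad\Big|\frac{\Xi(\mathbf A)}{\Xi(\mathbf A\setminus\{V\})}-1\Big|\le\frac1{m+1}.\tag{3}$$

We use induction on $|\mathbf A|$. Grouping subsets by the component $\mathbf C$ containing $V$ gives

$$\Xi(\mathbf A)-\Xi(\mathbf A\setminus\{V\})=\sum_{\mathbf C}w(\mathbf C)\,\Xi(\mathbf A\setminus\overline{\mathbf C}),$$

where $\overline{\mathbf C}$ is the set of vertices linked to $\mathbf C$. Removing these vertices one at a time, the induction hypothesis gives

$$\Big|\frac{\Xi(\mathbf A\setminus\overline{\mathbf C})}{\Xi(\mathbf A\setminus\{V\})}\Big|\le(1+1/m)^{m|\mathbf C|}\le e^{|\mathbf C|}.$$

In a graph of maximum degree at most $m$, at most $(em)^{j-1}$ connected sets of size $j$ contain a given vertex (Borgs et al., 2013, Lemma 2.1). The deviation in (3) is therefore at most

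$$\sum_{j\ge1}(em)^{j-1}(e\eta)^j=\frac{e\eta}{1-e^2m\eta}<\frac{0.32}{m}\le\frac1{m+1}.$$

This proves (3).

**Conclusion.** Let $\mathbf A=\mathbf V\setminus(\{X\}\cup\mathrm{Ch}(X))$. Then $\Xi(\mathbf A)$ does not depend on $x_X$, so it cancels from $\Lambda$. The quotient $\rho/\Xi(\mathbf A)$ is a product of at most $\Delta+1$ ratios as in (3). The principal logarithm of each has modulus at most $1/m$.

Hence $\Lambda$ extends holomorphically to the disk, with $|\Lambda|\le4(\Delta+1)/m\le1$. It vanishes to order at least $\lambda(X,\mathbf Y)$ at zero, and the Schwarz lemma gives the bound. ∎

### B.3 Proof of Theorem 2

Consider a DG with two designated observed *ends*. Call it *$j$-responsive* if, for some mechanisms in $\mathcal F$, the log odds ratio between its ends has a nonzero Taylor coefficient of order at most $j$ at some point.

**Lemma 3.** *In a tidy route, the piece of a step of cost $j$ is $j$-responsive when its ends $U,U'$ are treated as observed.*

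*Proof.* All mechanisms not specified below are zero.

**Edge step.** For $U\to U'$, take $f_{U'}=\tanh x_U$. Then

$$\log\rho=-\varepsilon\tanh(x_U)\,\frac{\varphi'(x_{U'})}{\varphi(x_{U'})}+O(\varepsilon^2).$$

Since $\varphi$ is a density, $\varphi'/\varphi$ is not constant, and the claim follows.

**Collider step.** Take $f_{C_1}=\gamma:=\tanh x_U\tanh x_{U'}$ and $f_{C_{i+1}}=\tanh x_{C_i}$. Fix $x_{C_j}=z$ with $\varphi'(z)\ne0$. By (2) and the chain rule, uniformly in $\gamma$,

$$\partial_\gamma\rho=-\varepsilon^j\,\frac{\varphi'(z)}{\varphi(z)}\Big(\int\tanh'(t)\varphi(t)\,dt\Big)^{j-1}+O(\varepsilon^{j+1}).$$

So $\Lambda$ has order exactly $j$ at $x_U,x_{U'}\in\{0,1\}$.

**Loop step.** We scale the mechanisms so that only the determinant survives. Let $\mathbf O'$ consist of the two ends and the observed vertices of the piece, and let $\mathbf L'$ be its other vertices. Let $A=U$ if $U$ is on the walk, and otherwise let $A$ be its child in the piece. Define $B$ from $U'$ in the same way.

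Choose a smooth, compactly supported $h$ that vanishes near $0$ and has $h(1)=1$. For $N\ge1$, put $r_V=N$ on $\mathbf L'$ and $r_V=1/N$ on $\mathbf O'$. For $V$ on the walk, define

$$f_V=r_V\,h_V\sum_{W\to V\text{ an edge of the walk}}g_W(x_W),\qquad g_W(t)=\begin{cases}h(t)\tanh(N(t-1)),&W\text{ an end},\\ \tanh(t/r_W),&\text{otherwise}.\end{cases}$$

Each edge is counted once. The factor $h_V$ is the product of $h(x_W)$ over the ends $W$ that are off the walk and point to $V$ in the piece. An empty product is $1$.

Evaluate at $x_U,x_{U'}\in\{0,1\}$, with the other observed coordinates equal to $0$. Then $g_W(x_W)=0$ for every $W\in\mathbf O'$ on the walk. This has three consequences.

- The vector $\zeta=\xi_{\mathbf L'}/N$ solves $\zeta_V=E_V/N+\varepsilon h_V\sum\tanh\zeta_W$, where the sum is over parents in $\mathbf L'$.
- For $V\in\mathbf O'$ on the walk, $f_V(\xi)=N^{-1}h_V\sum\tanh\zeta_W$, with the same convention.
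- For an edge $W\to V$ of the walk, $J_{VW}=(r_V/r_W)\,h_V\tau_W$. Here $\tau_W=\tanh'\zeta_W$ on $\mathbf L'$, $\tau_W=x_W$ at an end, and $\tau_W=1$ otherwise.

The factors $r_V/r_W$ cancel around closed walks. So $H$ in (2) is a smooth function of $(\varepsilon,E_{\mathbf L'}/N,1/N)$, whose $\varepsilon$-derivatives are uniformly bounded near $\varepsilon=0$. Let $N\to\infty$. By dominated convergence, the Taylor coefficients of $\log\rho$ tend to those of

$$-\sum_\omega\varepsilon^{|\omega|}/|\omega|.$$

This sum is over the closed walks of the piece that visit $\mathbf O'$, avoid $A$ if $x_U=0$, and avoid $B$ if $x_{U'}=0$.

By inclusion–exclusion, the limit of $\Lambda$ retains exactly those walks that pass through both $A$ and $B$. They all have the same sign, and one of them has length $j$. The coefficient of $\varepsilon^j$ is therefore nonzero for large $N$. ∎

**Lemma 4 (Gluing).** *Let $\mathcal G_1$ be $j_1$-responsive with ends $S,U$, and let $\mathcal G_2$ be $j_2$-responsive with ends $U,T$. Suppose that they share only $U$, and that $U$ has no parent in one of them. Then their union, with $U$ latent and ends $S,T$, is $(j_1+j_2)$-responsive.*

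*Proof.* By symmetry, let $U$ have no parent in $\mathcal G_2$. Its constant mechanism there does not affect odds ratios, so set it to zero. Fix the other observed coordinates at values witnessing responsiveness. Write the two density ratios as $\rho_1(s,u)$ and $\rho_2(u,t)$.

In the mechanisms of $\mathcal G_2$, replace $x_U$ by $g(x_U)$, where $g$ is smooth and takes a single value outside a compact interval. The Jacobian of the union is block triangular. So (1) gives

$$\rho(s,t)=\mathbb E\big[\rho_1(s,E)\,\rho_2(g(E),t)\big],\qquad E\sim\varphi.$$

Write $[\rho](s,s';t,t')=\rho(s,t)\rho(s',t')-\rho(s,t')\rho(s',t)$. Since $\rho=1$ at $\varepsilon=0$, this has the same order and leading coefficient as the log odds ratio. With $E'$ an independent copy of $E$, expanding the product verifies the Cauchy–Binet identity

$$[\rho](s,s';t,t')=\tfrac12\,\mathbb E\Big[[\rho_1](s,s';E,E')\;[\rho_2](g(E),g(E');t,t')\Big].\tag{4}$$

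By (1), the integrand is holomorphic on a fixed disk about $\varepsilon=0$. It is bounded there by a constant times $K(E)K(E')$. We may therefore take Taylor coefficients under the expectation.

Let $a\le j_1$ be the least order of $[\rho_1]$ over all arguments, and fix $s,s'$ at which it is attained. The coefficient of $\varepsilon^a$ has the form $\alpha(u)-\alpha(u')$, where $\alpha$ is continuous and not constant. Cauchy's estimate gives $|\alpha|=O(K)$. In the same way, $[\rho_2]$ yields an order $b\le j_2$, points $t,t'$ and a continuous, nonconstant function $\beta$. The coefficient of $\varepsilon^{a+b}$ in (4) is

$$\mathrm{Cov}\big(\alpha(E),\,\beta(g(E))\big).$$

Choose $u_0,u_1$ with $\beta(u_0)\ne\beta(u_1)$. Choose a bounded open interval $I$ on which $\alpha>\mathbb E\alpha(E)$. Let $g$ equal $u_1$ on $I$ and $u_0$ outside a slightly larger interval, with intermediate values in between. As the larger interval shrinks to $I$, the covariance tends to

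$$(\beta(u_1)-\beta(u_0))\int_I\big(\alpha-\mathbb E\alpha(E)\big)\varphi\ne0.$$

Some choice of $g$ therefore makes it nonzero. ∎

*Proof of Theorem 2.* Fix $\mathbf O,X,Y$ with finite depth $\lambda$. By Lemma 2, there is a tidy route of cost $\lambda$. Apply Lemma 3 to its pieces, and glue them in order using Lemma 4. Give all remaining vertices the zero mechanism. We obtain $f^*\in\mathcal F$ and a point at which $\Lambda_{X,Y}$ has order at most $\lambda$. By Theorem 1, after rescaling $f^*$, the order is exactly $\lambda$.

Let $c(f)$ be the coefficient of $\varepsilon^\lambda$ at this point. By (1), $c$ is a homogeneous polynomial of degree $\lambda$ in $f$, and it is continuous in $\|\cdot\|$. Hence $\{c\ne0\}$ is open. For any $f$, the polynomial $t\mapsto c(f+tf^*)$ has leading coefficient $c(f^*)\ne0$, so $\{c\ne0\}$ is also dense. Intersect these sets over the finitely many triples $(\mathbf O,X,Y)$. ∎

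### B.4 Proof of Lemma 1

Let $\mathbf Z=\mathbf O\setminus\{X,Y\}$. If the depth is finite, Theorem 2 gives a simple model in which $X$ and $Y$ are dependent given $\mathbf Z$. By the σ-Markov property, they are not σ-separated.

Conversely, take a σ-open path from $X$ to $Y$. Each vertex on it is an ancestor of an endpoint or of a collider, and hence of $\mathbf O$. List the vertices of the path that lie outside $\mathbf Z$, and let $U,U'$ be consecutive in this list.

If they are neighbors on the path, take a shortest directed path from the head of their edge to $\mathbf O$. This is a unit whose scope contains both.

Otherwise, all vertices between them lie in $\mathbf Z$, and each points along the path only into its own SCC. These vertices therefore lie in one SCC, and each of $U,U'$ belongs to it or is a parent of it. Take as a root a closed walk covering this SCC, or its only vertex if it is a singleton. The scope again contains $U$ and $U'$.

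These units form a chain, so the depth is finite by Lemma 2. ∎

### B.5 Proofs of Corollaries 1 and 2

Suppose that $|\Lambda_{X,\mathbf Y}|\le\delta$ everywhere. Then

$$p(x\mid y,z)\,p(x'\mid y',z)\le e^\delta\, p(x\mid y',z)\,p(x'\mid y,z).$$

Integrate over $x'$, and average over $y'$ given $z$. Doing the same with the reverse inequality gives

$$|\log p(x\mid y,z)-\log p(x\mid z)|\le\delta.\tag{5}$$

*Proof of Corollary 1.* Put $\delta=(\varepsilon/\varepsilon_0)^\lambda$. By Theorem 1 and (5), $|\log(p/q)|\le\delta$. Hence

$$\mathrm{KL}(p\,\|\,q)\le\int(p-q)\log(p/q)\le\delta(e^\delta-1)\le2\delta^2.$$

Pinsker's inequality for $n$ samples gives the first claim and the lower bound on $n$.

Now let $f$ be generic. For fixed $z$, define $[p]$ and $[q]$ as in Lemma 4, so that $[q]=0$. On a compact box, $p$ and $q$ are bounded uniformly in small $\varepsilon$. There, $|[p]|$ is at most a constant times the sum of $|p-q|$ at the four points involved.

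By Theorem 2 and continuity of the leading coefficient, $\varepsilon^{-\lambda}[p]$ has a nonzero limit on some box of positive volume. Integrating over this box and applying Fatou's lemma gives

$$\liminf_{\varepsilon\to0}\,\varepsilon^{-\lambda}\|p-q\|_1>0.$$

By Chebyshev's inequality, the empirical frequency of the event $\{p>q\}$ distinguishes the two laws with $O(\varepsilon^{-2\lambda})$ samples. ∎

*Proof of Corollary 2.* Apply Theorem 1 and (5) with $X=T$ and $\mathbf Y=\mathbf O\setminus(\mathbf B_k\cup\{T\})$. For the size bound, a step of cost $j$ joins vertices at undirected distance at most $2j$. So $\mathbf B_k$ lies within distance $2k$ of $T$ in a graph of degree at most $2\Delta$. At most $(2\Delta)^{2k}$ other vertices lie within that distance. ∎

### B.6 Proof of Theorem 3

Let $B$ be the last observed vertex in a topological order. We may assume that $\lambda(A,B)$ and $\lambda(B,C)$ are finite.

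In the first part of the proof of Lemma 2, every vertex contributed by a step belongs to a unit, and so is an ancestor of $\mathbf O$. No child of $B$ is an ancestor of $\mathbf O$. Hence every route to $B$ ends with an edge step into $B$.

Take optimal routes from $A$ and from $C$ to $B$, ending in $U\to B$ and $U'\to B$. Replace these two edge steps by the collider step $U\to B\leftarrow U'$, which costs $1$. The result is a route from $A$ to $C$ of cost $\lambda(A,B)+\lambda(B,C)-1$. ∎
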